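# Bound by dynamic range: the optimal generalization-identification tradeoff over all similarity functions

Claude

*Autonomous unpublished manuscript*

## Abstract

A model that compares stimuli through a similarity function must rank them by proximity and also tell them apart. Nurisso et al. computed the resulting accuracies $p_S$ and $p_I$ when similarity is a step function with resolution $\varepsilon$ and noise $\Delta$. We optimize over all similarity functions with that resolution and noise. For two items, we prove a universal quadratic law whose two-valued case is their theorem, and we determine the exact Pareto front in every stimulus space. The step function lies on this front only when the resolution balls are very small, of mass below $4\Delta$. For $n$ items in a homogeneous space, we determine the largest noise compatible with prescribed errors up to an absolute constant factor, uniformly in $n$, the resolution and both errors. Without a resolution limit, a generalization error $s$ and an identification error $i$ can be reached together up to a noise level

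$$\Delta^*\asymp \frac1n\,\min\Big(1,\frac is\Big)\,s^{\gamma(1-2/n)}\,16^{-(1-1/n)/s},\qquad \gamma=0.107\ldots$$

Identification therefore needs a dynamic range linear in the inverse error, while generalization needs an exponential one.

## 1 Introduction

**Background.** Graded similarity lets a system transfer what it knows from one stimulus to another [1], and it also makes stimuli interfere. Frankland et al. [2] proposed this conflict as an explanation of capacity limits in cognition. Nurisso et al. [3] made it quantitative under Luce's choice rule [4]. Their main theorem gives $p_S$ and $p_I$ for a step similarity function on a general metric probability space, and they extend it to noise and to $n$ items.

These formulas are universal in the space, but they concern one shape of similarity. The linear decay on a circle, also computed in [3], already performs beyond the curve of the step function. To our knowledge, the best performance over all shapes has not been determined. The more recent frontier of Lo [5] concerns other quantities, namely smoothness and binding margins in dual encoders.

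Three other lines of work are close to ours. In efficient coding, an optimal code is often a function of the rank of the stimulus [6]. Robson [7] and Netzer [8] obtain this for binary choices made with finitely many perceptual levels. In potential theory, Gatheral, Schied and Slynko [9] (see also [10]) show that a convex decreasing kernel with finite slope has a unique equilibrium measure on an interval, with constant potential and atoms at the endpoints. Our two-item analysis uses these ideas, together with the positivity of convex kernels due to Pólya [11]. Finally, a softmax with bounded logits is known to disperse as the number of items grows [12]. This accounts for the term $\log n$ in Theorem 3.

**Our contribution.** We remove the assumption on the shape of the similarity function and obtain:

1. A quadratic law for arbitrary similarity functions, which contains Theorems 1 and 2 of [3] as its two-valued case;
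2. The exact two-item Pareto front, with its optimizers, for every space, resolution and positive noise level;
3. A proof that the similarity function that generalizes best is exponential in the ball measure, up to a factor of 16;
4. Matching upper and lower bounds for $n$ items, with constants independent of all parameters.

## 2 Setup

**Stimulus space and similarity functions.** Let $(M,d,\nu)$ be a separable metric space with a Borel probability measure. Write $b_p(r)=\nu\{x:d(x,p)\le r\}$ and $b_p=b_p(\varepsilon)$. Averages over $p\sim\nu$ are denoted by $\langle\cdot\rangle$. We assume throughout that every sphere $\{x:d(x,p)=r\}$, $r\ge0$, has measure zero. This holds whenever $d(x,p)$ has a density, as in [3].

**Definition 1.** For $\varepsilon\in(0,\infty]$ and $\Delta\in(0,1)$, the class $\mathcal G(\varepsilon,\Delta)$ consists of the measurable functions $g:M\times M\to[\Delta,1]$ with $g(p,p)=1$ and with $g(x,p)=\Delta$ whenever $d(x,p)>\varepsilon$. We call $g$ *monotone* if $d(x,p)<d(y,p)$ implies $g(x,p)\ge g(y,p)$.

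The constant similarity function $g_{\varepsilon;\Delta}$ of [3] is the member of this class that equals $1$ for $d\le\varepsilon$. We call $1/\Delta$ the *dynamic range* and put $L=\log(1/\Delta)$. Logarithms are natural, and $\log_+=\max(\log,0)$.

**Measures of identification and generalization accuracy.** We use the tests of [2, 3]. Items $x_1,\dots,x_n$ are drawn independently from $\nu$. Given a probe $p$, the model selects item $k$ with probability $g(x_k,p)/\sum_l g(x_l,p)$. In the similarity test, $p\sim\nu$ is independent of the items, and $p_S^n$ is the probability of selecting the nearest one. In the identification test, $p$ is a uniformly chosen item, and $p_I^n$ is the probability of selecting it. We omit the superscript when $n=2$.

**Profiles and energy.** The *profile* of $g$ at $p$ is the law $\mu_p$ of $-\log g(x,p)$ for $x\sim\nu$. It belongs to $\mathcal P_{b_p}$, where

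$$\mathcal P_b=\{\text{probability measures }\mu\text{ on }[0,L]\text{ with }\mu\{L\}\ge1-b\}.$$

For finite signed measures on $\mathbb R$, define

$$K(t)=\frac1{1+e^{|t|}},\qquad \mathcal E(\rho,\rho')=\iint K(t-t')\,\rho(dt)\rho'(dt'),\qquad \mathcal E(\rho)=\mathcal E(\rho,\rho).$$

Thus $K(t)$ is the probability of selecting the less similar of two items whose log-similarities differ by $t$. The form $\mathcal E$ is positive definite (Lemma 2).

**The effect of resolution.** When no item falls within distance $\varepsilon$ of the probe, the model guesses. Hence $1-p_S^n\ge s_0$, where

$$s_0=\Big(1-\frac1n\Big)\langle w_p^2\rangle,\qquad w_p=(1-b_p)^{n/2}.$$

Without noise, this is the only limit. By dominated convergence, the functions $e^{-kd}\mathbf 1_{d\le\varepsilon}$ give $p_S^n\to1-s_0$ and $p_I^n\to1$ as $k\to\infty$. A tradeoff valid for all shapes therefore requires $\Delta>0$.

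## 3 Theoretical results

Let $V$ be a compact set of available log-similarity levels, with $\{0,L\}\subseteq V\subseteq[0,L]$. The choice $V=[0,L]$ imposes no restriction. Let $\omega_V$ minimize $\mathcal E$ among probability measures on $V$, and put $P_V=1-\mathcal E(\omega_V)>1/2$. This number does not depend on the stimulus space.

**Theorem 1 (2-item tests).** *Let $g\in\mathcal G(\varepsilon,\Delta)$, with $-\log g$ taking values in $V$. Let $\iota_p$ be its identification accuracy conditional on the probe, so that $p_I=\langle\iota_p\rangle$. Put $z_p=(P_V-\iota_p)/(P_V-\frac12)$. Then*

$$p_S\le P_V-\frac{(p_I-P_V)^2+\operatorname{Var}(\iota_p)}{P_V-\frac12}-\Big\langle\mathcal E\big(\mu_p-(1-z_p)\omega_V-z_p\delta_0\big)\Big\rangle,\tag{1}$$

*with equality if $g$ is monotone. In particular,*

$$p_S\le P_V-\frac{(p_I-P_V)^2}{P_V-\frac12}.\tag{2}$$

*Proof.* See Appendix A.2. ∎

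For monotone $g$, the distance from the parabola (2) is the sum of a heterogeneity term and a shape term.

When $V=\{0,L\}$, the shape term vanishes, because a measure of total mass one on two points is determined by $\mathcal E(\cdot,\delta_0)$. With $q=\frac{1-\Delta}{1+\Delta}$ we have $P_V=\frac12+\frac q4$, and $g_{\varepsilon;\Delta}$ has $\iota_p=\frac12+\frac q2(1-b_p)$. Equation (1) then becomes $p_S=\frac12+q\langle b_p-b_p^2\rangle$. This is Theorem 2 of [3], and its limit $\Delta\to0$ is their Theorem 1.

For $V=[0,L]$ and $\varepsilon=\infty$, the bound (2) is attained on an arc around its vertex (Appendix A.3). Elsewhere, the positivity of the profile and the resolution impose further constraints, which the next theorem resolves.

**The exact front.** Consider a random walk whose steps have the probability density

$$j(t)=\tfrac12\operatorname{sech}^2(t/2)\tanh(|t|/2).$$

Given $0\le\alpha<\beta\le L$, start the walk at $x\in\{0,L\}$ and stop it at the first time $k\ge1$ at which it lies outside $(\alpha,\beta)$. Its expected occupation measure before stopping is

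$$\Gamma_x=\sum_{k\ge0}\Pi^k\delta_x,\qquad \Pi\rho=\mathbf 1_{(\alpha,\beta)}\,(j*\rho).$$

Write $|\Gamma_x|$ for its mass. Let $q_0$ be the probability that the walk from $0$ stops in $[\beta,\infty)$, and $q_L$ the probability that the walk from $L$ stops in $(-\infty,\alpha]$. Put $\eta=4\Delta/(1+\Delta)^2$.

**Theorem 2 (Pareto front).** *The two-item Pareto front of $\mathcal G(\varepsilon,\Delta)$ is exactly the curve*

$$p_S(\lambda)=1-\langle\mathcal E(\mu_{\lambda,b_p})\rangle,\qquad p_I(\lambda)=1-\langle\mathcal E(\mu_{\lambda,b_p},\delta_0)\rangle,\qquad 0\le\lambda\le1/\eta,$$

*where the profiles $\mu_{\lambda,b}$ are as follows.*

*(i) If $\lambda=1/\eta$ or $b=0$, then $\mu_{\lambda,b}=\delta_L$.*

*(ii) If $\lambda+b\le\eta(1-b)$, then $\mu_{\lambda,b}=b\delta_0+(1-b)\delta_L$.*

*(iii) Otherwise $\mu_{\lambda,b}=A\Gamma_0+B\Gamma_L-\lambda\delta_0$, where $(\alpha,\beta,A,B)$ is the unique solution, with $A\ge\lambda$ and $B\ge1-b$, of*

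$$Aq_0=Bq_L,\qquad A|\Gamma_0|+B|\Gamma_L|=1+\lambda,\qquad \alpha(A-\lambda)=(L-\beta)(B-1+b)=0.\tag{3}$$

*Each point is attained by a monotone $g$. Every $g$ that attains it has profile $\mu_{\lambda,b_p}$ at almost every $p$.*

*Proof.* See Appendix A.3. ∎

The three cases correspond to three kinds of representation.

**Identification regime.** In case (i), almost every stimulus other than the probe receives similarity $\Delta$, and generalization is at chance.

**Constant regime.** Case (ii) is the step function. It follows that $g_{\varepsilon;\Delta}$ is Pareto optimal in its class if and only if $b_p\le\eta/(1+\eta)$ for almost every $p$. This threshold is below $4\Delta$.

**Graded regime.** In case (iii), similarity decreases continuously from $e^{-\alpha}$ to $e^{-\beta}$. A gap $\alpha>0$ separates the probe from its neighbours. A gap $L-\beta>0$ separates the resolved stimuli from the noise.

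**The effect of noise.** The vertex of the parabola can be located explicitly, and so can the similarity function that attains it.

**Proposition 1 (Exponential decay).** *Let $P=P_{[0,L]}$. Then*

$$\frac{\log4}{\log(16/\Delta)}\le1-P\le\frac{\log4}{\log(e^2/\Delta)}.\tag{4}$$

*The maximum of $p_S$ over $\mathcal G(\infty,\Delta)$ is $P$, and every maximizer satisfies, for almost all $(x,p)$,*

$$\frac1{16}\le g(x,p)\,\exp\Big(\frac{\log4}{1-P}\,b_p(d(x,p))\Big)\le16.$$

*Proof.* See Appendix A.4. ∎

For example, no similarity function reaches $p_S=0.99$ unless $\Delta\le2^{-196}$. On a uniform circle, $b_p(r)$ is proportional to $r$, so the maximizer follows Shepard's exponential law [1] up to a bounded factor. Sims [13] derives that law by a different route, from rate-distortion theory.

**Processing of multiple stimuli.** For $n\ge3$ the errors are no longer quadratic in the profile. We describe the tradeoff through the *critical noise*

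$$\Delta^*=\sup\{\Delta:\text{ some }g\in\mathcal G(\varepsilon,\Delta)\text{ has }p_S^n\ge1-s\text{ and }p_I^n\ge1-i\}.$$

Two constants appear:

$$c_n=4\Big(1-\frac1n\Big)\log2,\qquad \gamma=\frac1{\log2}\Big(\frac{\pi^2}{12}-2\int_{1/2}^1\frac{\log(1+x)}x\,dx\Big)=0.107\ldots$$

**Theorem 3 ($n$-item tests).** *Let $n\ge2$, $s_0<s\le1-1/n$ and $0<i\le1/2$.*

*(a) Suppose that $b_p=b$ for all $p$. Put $w_0=(1-b)^{n/2}$ and $v=\dfrac{s-s_0}{c_n(1-w_0)}$. Then*

$$\log\frac1{\Delta^*}=\frac{1-w_0}v+\log n+\log_+\frac vi+\log_+\frac{w_0}v+\gamma\Big(1-\frac2n\Big)\log\frac1{\max(v,w_0)}+O(1).\tag{5}$$

*(b) In every space,*

$$\log\frac1{\Delta^*}=\frac{c_n\langle(1-w_p)^2\rangle}{s-s_0}+\log\frac ni+O\Big(\log\frac2{s-s_0}\Big).\tag{6}$$

*The implied constants do not depend on $n$, $s$, $i$, $\varepsilon$ or the space.*

*Proof.* See Appendix A.5. ∎

The formula in the abstract is (5) with $b=1$. The first term of (5) is the range spent on ranking the resolved stimuli. The second offsets the combined weight of the items at the noise level. The next two are the gaps already seen in the graded regime. The last is a correction that appears only with three or more items.

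Up to the constant factor in $\Delta$, the optimum is reached by a function of the form

$$g(x,p)=\exp\Big(-a-\frac{1-(1-b_p(d(x,p)))^{n/2}}{v'}\Big),\qquad x\ne p,$$

cut to $\Delta$ beyond a suitable radius. The proof gives $a$, $v'$ and the radius.

For the noise-free step function, identification collapses once $n$ exceeds about $1/b$ [3, Theorem 3]. In contrast, for fixed $b,s,i$, equation (5) gives $\Delta^*\asymp1/n$ as $n\to\infty$. A well-shaped similarity function with the same resolution thus handles a number of items proportional to $1/\Delta$ in both tests, and no function handles more.

## 4 Discussion

Resolution and noise limit a model in different ways. Resolution sets an error floor $s_0$ for generalization and places no limit on identification. Noise creates the tradeoff, because both tests draw on the same logarithmic range $L$. Halving the identification error costs a bounded amount of this range. Halving the excess generalization error $s-s_0$ doubles the range spent on ranking.

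**Limitations.** For $n\ge3$ we determine the critical noise up to a constant factor in homogeneous spaces, and up to a power of $2/(s-s_0)$ in general. We do not obtain the exact front there. Our impossibility bounds cover every $g$ of Definition 1. The functions that attain them depend only on distance when $b_p(r)$ is independent of $p$; otherwise they adapt to the probe and need not be symmetric. They may jump at distance zero, and we do not require them to come from a finite-dimensional embedding. All results assume Luce's rule, and we report no experiments.

**Future work.** Natural next steps are (1) to find the exact front for $n\ge3$; (2) to quantify the extra cost of symmetry or of a bounded embedding dimension; and (3) to measure the heterogeneity and shape terms of (1) in trained networks.

## A Appendix

### A.1 Technical details

The letters $c$ and $C$ denote positive absolute constants, which may change from line to line. Put $\phi(z)=z/(1+z)$. For independent $t_1,\dots,t_n\sim\mu$, define

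$$S_n(\mu)=1-\mathbb E\,\frac{\max_ke^{-t_k}}{\sum_ke^{-t_k}},\qquad I_n(\mu)=\mathbb E\,\phi\Big(\sum_{k=2}^ne^{-t_k}\Big).$$

Both are weakly continuous on probability measures on $[0,L]$. For two items, $S_2(\mu)=\mathcal E(\mu)$ and $I_2(\mu)=\mathcal E(\mu,\delta_0)$. Let $h_\mu(u)=\min\{t\in[0,L]:\mu[0,t]\ge u\}$ be the quantile function.

**Lemma 1.** *Every $g\in\mathcal G(\varepsilon,\Delta)$ satisfies $1-p_I^n=\langle I_n(\mu_p)\rangle$ and $1-p_S^n\ge\langle S_n(\mu_p)\rangle$, with equality if $g$ is monotone. Every measurable family $\mu_p\in\mathcal P_{b_p}$ is the family of profiles of a monotone $g\in\mathcal G(\varepsilon,\Delta)$.*

*Proof.* In the identification test, the probe has law $\nu$ and self-similarity $1$, and the other items are independent of it. This gives the first identity. In the similarity test, the nearest item is almost surely unique. Its similarity is at most the largest one, with equality if $g$ is monotone.

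For the converse, put $g(x,p)=\exp(-h_{\mu_p}(b_p(d(x,p))))$ for $0<d(x,p)\le\varepsilon$, and use the prescribed values elsewhere. Since spheres are null, $u=b_p(d(x,p))$ is uniform on $[0,1]$. The event $d(x,p)>\varepsilon$ agrees almost surely with $u>b_p$, where $h_{\mu_p}(u)=L$. Hence the profile is $\mu_p$. ∎

Direct differentiation gives, in the sense of distributions,

$$2K''=j-\delta_0,\qquad K'(0+)=-\tfrac14,\qquad K'(L)=-\tfrac\eta4.\tag{7}$$

In particular, if $\sigma$ is a nonzero finite positive measure, then $K*\sigma$ is strictly convex on every open interval that $\sigma$ does not charge.

**Lemma 2.** *For a finite signed measure $\rho$, let $\xi_\rho(t)=\int_{[t,\infty)}e^{t-t'}\rho(dt')$. Then $\mathcal E(\rho)\ge c\int_{\mathbb R}\xi_\rho^2$, and $\mathcal E(\rho)>0$ unless $\rho=0$.*

*Proof.* By (7), $\hat K(y)=(1-\hat j(y))/(2y^2)$ for $y\ne0$. This is positive because $j$ is an even probability density. Also $\hat K(0)=\log4$, and $y^2\hat K(y)\to1/2$ at infinity. Thus $\hat K$ is integrable and $\hat K(y)\ge c/(1+y^2)$. Now use $2\pi\mathcal E(\rho)=\int\hat K|\hat\rho|^2$, the identity $|\hat\xi_\rho|^2=|\hat\rho|^2/(1+y^2)$, and Plancherel's theorem. ∎

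### A.2 Proof of Theorem 1

The minimizer $\omega=\omega_V$ exists by compactness and is unique by Lemma 2. Put $\kappa=\mathcal E(\omega)$ and $U=K*\omega$. Comparison with $(\delta_0+\delta_L)/2$ gives $\kappa<1/2$.

Perturbing $\omega$ towards $\delta_t$ shows that $U(t)\ge\kappa$ for $t\in V$. Since $\int U\,d\omega=\kappa$, equality holds on the support of $\omega$. On a bounded gap of the support, $U$ is convex. On an unbounded gap, it decreases away from the support. Hence $U\le\kappa$ everywhere, and

$$K*\omega=\kappa\quad\text{on }V.\tag{8}$$

For a probability measure $\mu$ on $V$, equation (8) gives

$$\mathcal E(\mu)=\kappa+\mathcal E(\mu-\omega),\qquad \mathcal E(\mu-\omega,\delta_0-\omega)=I_2(\mu)-\kappa,\qquad \mathcal E(\delta_0-\omega)=\tfrac12-\kappa.$$

For $\mu=\mu_p$, the last two quantities are $P_V-\iota_p$ and $P_V-\frac12$. The orthogonal projection of $\mu_p-\omega$ onto $\delta_0-\omega$ is therefore $z_p(\delta_0-\omega)$. By Pythagoras' theorem,

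$$\mathcal E(\mu_p)=\kappa+\frac{(\iota_p-P_V)^2}{P_V-\frac12}+\mathcal E\big(\mu_p-(1-z_p)\omega-z_p\delta_0\big).$$

Average over $p$ and apply Lemma 1. ∎

### A.3 Proof of Theorem 2

**Reduction to one probe.** Define $\mu_{\lambda,b}$ as the minimizer over $\mathcal P_b$ of

$$\mathcal E(\mu+\lambda\delta_0)=S_2(\mu)+2\lambda I_2(\mu)+\lambda^2/2.$$

It exists by compactness and is unique by Lemma 2. It is also weakly continuous in $(\lambda,b)$. Indeed, write $\mu=(1-b)\delta_L+b\mu'$, with $\mu'$ an arbitrary probability measure on $[0,L]$. The objective is jointly continuous in $(\lambda,b,\mu')$, so limits of minimizers are minimizers.

By Lemma 1, the point $(p_S(\lambda),p_I(\lambda))$ is attained by a monotone $g$ and maximizes $p_S+2\lambda p_I$. Every maximizer has profiles $\mu_{\lambda,b_p}$ almost everywhere, and hence the same $p_I$ and $p_S$. The point is therefore Pareto optimal, also for $\lambda=0$.

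We show below that $\mu_{1/\eta,b}=\delta_L$. Thus $p_I(1/\eta)=1/(1+\Delta)$, the largest possible value. Now take any $g$. If $p_I\le p_I(0)$, then $g$ is weakly dominated by the point $\lambda=0$. Otherwise, continuity gives a $\lambda$ with $p_I=p_I(\lambda)$, and then $p_S\le p_S(\lambda)$. So the curve is the whole front.

**The minimizer.** Let $b>0$. For $\mu\in\mathcal P_b$, put $\tau=\mu-(1-b)\delta_L$, $\sigma=\mu+\lambda\delta_0$ and $U=K*\sigma$. The objective is convex, so $\mu$ is optimal if and only if

$$\operatorname{supp}\tau\subseteq\operatorname*{argmin}_{[0,L]}U.\tag{9}$$

If $\tau=b\delta_L$, then $U$ is convex on $[0,L]$, and (9) reads $4U'(L-)=1-\lambda\eta\le0$. If $\tau=b\delta_0$, it reads $4U'(0+)=\eta(1-b)-\lambda-b\ge0$. These are cases (i) and (ii).

Suppose that neither holds, and let $\mu$ be optimal. An atom of $\tau$ at $t\in(0,L)$ would give $U'(t+)-U'(t-)=-\tau\{t\}/2<0$, which is impossible at a minimum. A gap in $\operatorname{supp}\tau$ is also impossible, since $U$ would be strictly convex on it and minimal at both ends. Thus $\operatorname{supp}\tau=[\alpha,\beta]$ with $\alpha<\beta$.

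Put $A=\sigma\{0\}\ge\lambda$ and $B=\sigma\{L\}\ge1-b$. The last two equations of (3) hold, because $\tau$ charges an endpoint of $[0,L]$ only if its support reaches it. On $(\alpha,\beta)$ we have $U''=0$, so (7) gives

$$\sigma=A\delta_0+B\delta_L+\Pi\sigma.$$

On measures on $[0,L]$, the operator $\Pi$ has total variation norm at most $1-\int_L^\infty j<1$. Therefore $\sigma=A\Gamma_0+B\Gamma_L$, and its mass is $1+\lambda$.

The measure $j*\Gamma_x-\Gamma_x$ is the law of the stopping position minus $\delta_x$. Integrating (7) once, we get for $t\in(\alpha,\beta)$

$$2U'(t)=(j*\sigma-\sigma)(-\infty,t)=Bq_L-Aq_0.\tag{10}$$

This proves the first equation of (3).

Conversely, a solution of (3) with $A\ge\lambda$ and $B\ge1-b$ defines some $\mu\in\mathcal P_b$ with $\operatorname{supp}\tau=[\alpha,\beta]$. By (10), $U$ is constant on this interval. It is $C^1$ on $(0,L)$, where $\sigma$ has no atoms, and convex on $(0,\alpha)$ and $(\beta,L)$. Hence (9) holds and $\mu=\mu_{\lambda,b}$. Since $\mu$ determines $(\alpha,\beta,A,B)$, the solution is unique. ∎

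**Sharpness of (2).** The measure $\omega_{[0,L]}=\mu_{0,1}$ falls under case (iii). Since $q_0,q_L>0$, its atom $A$ at zero is positive. Thus $(1-z)\omega_{[0,L]}+z\delta_0$ is a probability measure for $-A/(1-A)\le z\le1$. For $\varepsilon=\infty$, Lemma 1 realizes each of these as the profile at every probe, and (1) gives equality in (2).

### A.4 Proof of Proposition 1

Let $\omega=\omega_{[0,L]}$ and $\kappa=1-P$. For $r\ge0$, put $\bar K(r)=\int_r^\infty K=\log(1+e^{-r})$. The function $(1+x)\log(1+x)/x$ increases from $1$ to $\log4$ on $(0,1]$, so $K\le\bar K\le(\log4)K$. By (8),

$$\log4=\int_{\mathbb R}K*\omega=\kappa L+\int\big(\bar K(t)+\bar K(L-t)\big)\,\omega(dt).$$

By (8) at $0$ and $L$, the last integral lies between $2\kappa$ and $\kappa\log16$. This proves (4).

For $t,t'\in[0,L]$ we have

$$\Big|\int_0^tK(x-t')\,dx-(\log4)\mathbf 1_{t'\le t}\Big|\le\bar K(t')+\bar K(|t-t'|),$$

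and the same holds with $\mathbf 1_{t'<t}$. Integrate against $\omega(dt')$ and use (8). Both $\omega[0,t]$ and $\omega[0,t)$ are then within $2\kappa$ of $\kappa t/\log4$. Taking $t=h_\omega(u)$ gives

$$|h_\omega(u)-u\log4/\kappa|\le\log16.$$

By Lemma 1 the maximum of $p_S$ is $P$. For a maximizer and almost every $p$, the profile is $\omega$ and the nearer of two items almost surely has the weakly larger similarity. Put $u=b_p(d(x,p))$. The support of the law of $(u,-\log g(x,p))$ then contains no two oppositely ordered points. Since $u$ is uniform, $-\log g(x,p)=h_\omega(u)$ almost surely. ∎

### A.5 Proof of Theorem 3

We first change variables so that the leading part of the $n$-item error is a two-item energy. The positivity of that energy then controls the remaining terms.

#### A.5.1 Conditioning on the nearest item

Fix $\mu\in\mathcal P_b$ and put

$$\theta=1-\frac2n,\quad T=L-\log(n-1),\quad w_0=(1-b)^{n/2},\quad \gamma_0=\gamma\log2,\quad \bar S(\mu)=\frac{S_n(\mu)}{4(1-1/n)}.$$

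Write $t_k=h_\mu(u_k)$ with $u_k$ uniform, and call $w=(1-u_k)^{n/2}$ the *rank* of the item. Its level is $H(w)=h_\mu(1-w^{2/n})$. The function $H$ is nonincreasing and equals $L$ on $[0,w_0)$.

The largest of the $n$ ranks has density $2w$. Given that it equals $w$, the other ranks are independent, with density $\frac2{nw}(w/w')^\theta$ on $0<w'<w$. Let $Z$ be the sum of $e^{H(w)-H(w')}$ over these $n-1$ items. Then

$$\bar S(\mu)=\int_0^1F(w)\,dw,\qquad F(w)=\frac{w}{2(1-1/n)}\,\mathbb E[\phi(Z)\mid w].$$

For $w<w_0$ we have $F(w)=w/2$, so these ranks contribute $w_0^2/4$.

Put $k_y(r)=1-\exp(-ye^{-r})$. From $\phi(z)=\int_0^\infty e^{-y}(1-e^{-yz})\,dy$ and independence, we obtain

$$F(w)=\int_0^\infty e^{-y}\,\Psi_w(J_y(w))\,dy,\tag{11}$$

where

$$J_y(w)=\int_0^wk_y\big(H(w')-H(w)\big)\Big(\frac w{w'}\Big)^\theta dw',\qquad \Psi_w(J)=\frac{w}{2(1-1/n)}\Big[1-\Big(1-\frac{2J}{nw}\Big)^{n-1}\Big].$$

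On the relevant range $0\le J\le nw/2$, the function $\Psi_w$ is increasing, and the Bonferroni inequalities give

$$J-\frac{\theta J^2}w\le\Psi_w(J)\le J-\frac{\theta J^2}w+\frac{J^3}{w^2}.\tag{12}$$

Both $k_y(r)$ and $|k_y'(r)|$ are at most $ye^{-r}$. With $m_y=\int_0^\infty k_y(r)\,dr$, we have

$$\int_0^\infty e^{-y}k_y(r)\,dy=K(r),\qquad\int_0^\infty K=\log2,\qquad\int_0^\infty rK(r)\,dr-\int_0^\infty e^{-y}m_y^2\,dy=\gamma_0.\tag{13}$$

To check the last identity, note that $\int_0^\infty rK=\pi^2/12$ and $\partial_ym_y=\int_0^1e^{-yx}dx$. The latter gives $\int_0^\infty e^{-xy}m_y\,dy=x^{-1}\log(1+1/x)$. Integration by parts then yields

$$\int_0^\infty e^{-y}m_y^2\,dy=2\int_1^2\frac{\log(1+1/x)}x\,dx=2\int_{1/2}^1\frac{\log(1+x)}x\,dx.$$

We also need three crude bounds:

$$F(w)\ge\frac1{11}\int_0^we^{H(w)-H(w')}dw',\qquad I_n(\mu)\ge\frac1{11}\int_0^1e^{-H},\qquad F(w)\ge\frac w4\min\big(1,e^{H(w)-T}\big).\tag{14}$$

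For the first, call the integral $x$, so that $x\le w$. For $y\ge1$ and $r\ge0$ we have $k_y(r)\ge e^{-r}/2$, whence $\Psi_w(J_y)\ge\Psi_w(x/2)\ge x/4$. Now use (11) and $4e<11$. The second follows from the same argument with $w=1$ and $H(w)$ replaced by $0$. The third follows from $Z\ge(n-1)e^{H(w)-L}$.

#### A.5.2 A bound for every profile

**Lemma 3.** *Let $\mu\in\mathcal P_b$, $0<v\le1$ and $a\ge0$. Put $\ell=\max(0,\,T-a-\log_+(w_0/v))$. Then*

$$\bar S(\mu)\ge\frac{w_0^2}4+\big(2v(1-w_0)-v^2\ell\big)\log2+\theta\gamma_0v^2\log\frac1{\max(v,w_0)}-Cv^2-22\,ve^aI_n(\mu)\mathbf 1_{a>0}.$$

*Proof.* By weak continuity, we may assume that $\mu-(1-b)\delta_L$ has a bounded density. Then $H$ is strictly decreasing on $(w_0,1)$ and pushes Lebesgue measure on that interval to a measure with bounded density.

**a. Ranks with small error.** Define

$$G=\{w\in(w_0,1):\ w\ge8v,\ H(w)\ge a,\ F(w)<2v\}.$$

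For $w\in G$, the third bound in (14) gives

$$H(w)<T-\log\frac w{8v}\le T-\log_+\frac{w_0}v+\log8.$$

Hence $H(G)\subseteq[a,a']$, where $a'=a+\ell+3$. Let $\sigma$ be the image under $H$ of Lebesgue measure on $G$. Let $\rho$ have constant density $v$ on $[a,a']$, and put $\mathcal D=\mathcal E(\sigma-\rho)$.

The function $\xi=\xi_\sigma$ of Lemma 2 is Lipschitz, and $\sigma$ has density $\xi-\xi'$. The first bound in (14) gives $\xi\le22v$ on $H(G)$, and hence on $\operatorname{supp}\sigma$. At any other point, $\xi$ is either zero or at most its value at the next point of the support. So $0\le\xi\le22v$ everywhere, and

$$N_t(r):=\sigma[t,t+r]=\int_t^{t+r}\xi+\xi(t)-\xi(t+r)\le22v(1+r).\tag{15}$$

**b. Expansion on $G$.** Fix $w\in G$ and write $t=H(w)$ and $N=N_t$. If $w'\in G$ and $H(w')=t+r>t$, then $w-w'\ge N(r)$, so $(w/w')^\theta\ge1+\theta N(r)/w$. Keeping only these $w'$ in $J_y$ and integrating by parts gives

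$$J_y(w)\ge\int_0^\infty|k_y'|\,N\,dr+\frac\theta{2w}\int_0^\infty|k_y'|\,N^2\,dr.$$

By (15), the two integrals are at most $Cyv$ and $Cyv^2$. Insert this bound in (11), using first the monotonicity of $\Psi_w$ and then (12). Since $w\ge v$, we get

$$F(w)\ge\int_0^\infty|K'|\,N\,dr+\frac\theta wQ(N)-\frac{Cv^3}{w^2},$$

where

$$Q(N)=\frac12\int_0^\infty|K'|N^2\,dr-\int_0^\infty e^{-y}\Big(\int_0^\infty|k_y'|N\,dr\Big)^2dy.$$

By (13), the value of $Q$ at the function $r\mapsto vr$ is $\gamma_0v^2$. Put

$$D(t)^2=\int_0^\infty e^{-r}(N_t(r)-vr)^2\,dr.$$

Factoring the differences of squares, and using (15) and the Cauchy–Schwarz inequality, gives

$$|Q(N)-\gamma_0v^2|\le Cv\int_0^\infty(1+r)e^{-r}|N(r)-vr|\,dr\le CvD(t).$$

Now integrate over $G$. The first term gives $\iint_{t'\ge t}K(t'-t)\,d\sigma\,d\sigma=\mathcal E(\sigma)/2$. Since $\int_Gw^{-2}dw\le1/v$, another use of Cauchy–Schwarz gives

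$$\int_GF\ge\frac12\mathcal E(\sigma)+\theta\gamma_0v^2\int_G\frac{dw}w-C\Big(v\int D^2d\sigma\Big)^{1/2}-Cv^2.\tag{16}$$

**c. The remainder.** We claim that

$$\int D^2d\sigma\le Cv(\mathcal D+v^2).\tag{17}$$

Put $Y=\xi-v$. On $[a,a']$ we have $\xi_\rho(t)=v-ve^{t-a'}$, so Lemma 2 gives $\int_a^{a'}Y^2\le C(\mathcal D+v^2)$. Beyond $a'$ we have $Y=-v$. By (15),

$$N_t(r)-vr=\int_t^{t+r}Y+Y(t)-Y(t+r).$$

Therefore

$$D(t)^2\le CY(t)^2+C\int_t^\infty(1+t'-t)e^{t-t'}Y(t')^2\,dt'.$$

Integrate the second term against $\sigma(dt)$. By (15), the resulting coefficient of $Y(t')^2$ is at most $Cv$ on $[a,a']$ and at most $Cve^{-(t'-a')/2}$ beyond $a'$. It vanishes before $a$. This term thus contributes at most $Cv(\mathcal D+v^2)$.

For the first term, $d\sigma=(\xi-Y')\,dt$ gives

$$\int Y^2d\sigma=\int_a^{a'}Y^2\xi\,dt-\frac{Y(a')^3-Y(a)^3}3\le Cv(\mathcal D+v^2).$$

This proves (17). Consequently, the square-root term subtracted in (16) is at most $Cv\sqrt{\mathcal D+v^2}\le\mathcal D/2+Cv^2$.

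**d. The main term.** On $[a,a']$ we have

$$v\big(\log4-e^{a-t}-e^{t-a'}\big)\le(K*\rho)(t)\le v\log4.$$

By (15), the two exponentials have $\sigma$-integral at most $Cv$. Hence

$$\tfrac12\mathcal E(\sigma)=\tfrac12\mathcal D+\mathcal E(\sigma,\rho)-\tfrac12\mathcal E(\rho)\ge\tfrac12\mathcal D+v|G|\log4-v^2\ell\log2-Cv^2.$$

The terms in $\mathcal D$ cancel in (16). With $\psi(w)=v\log4+\theta\gamma_0v^2/\max(v,w)$, we obtain

$$\int_GF\ge\int_G\psi-v^2\ell\log2-Cv^2.$$

**e. The other ranks.** Note that $\psi\le2v$. So $F\ge\psi$ on $(w_0,1)\setminus G$, except where $w<8v$ or $H(w)<a$. By the second bound in (14) and Markov's inequality, this exceptional set has measure at most $8v+11e^aI_n(\mu)\mathbf 1_{a>0}$. On it we use $F\ge0\ge\psi-2v$. Finally,

$$\int_{w_0}^1\psi\ge v(1-w_0)\log4+\theta\gamma_0v^2\log\frac1{\max(v,w_0)}.$$

Adding the contribution $w_0^2/4$ of the ranks below $w_0$ completes the proof. ∎

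#### A.5.3 A matching profile

**Lemma 4.** *Let $0<v\le1$ and $a,z\ge0$, and suppose that $T=a+(1-w_0)/v+z$. Put $w_*=\max(v,w_0)$. Define $\mu\in\mathcal P_b$ by $H(w)=a+(1-w)/v$ for $w>w_*$ and $H(w)=L$ otherwise. Then*

$$\bar S(\mu)\le\frac{w_0^2}4+v(1-w_0)\log2+\theta\gamma_0v^2\log\frac1{w_*}+Cv^2+2vw_*e^{-z},\qquad I_n(\mu)\le4ve^{-a}+e^{-T}.$$

*Proof.* The ranks $w\le w_*$ contribute $w_*^2/4\le(w_0^2+v^2)/4$.

For $w>w_*$, split $Z=Z_1+Z_2$, where $Z_2$ collects the items of rank at most $w_*$. Then $\phi(Z)\le\phi(Z_1)+Z_2$, and $Z_2\le e^{H(w)-T}\le e^{-z-(w-w_*)/v}$. The contribution of $Z_2$ to $\bar S$ is at most

$$\int_{w_*}^\infty we^{-z-(w-w_*)/v}\,dw\le2vw_*e^{-z}.$$

The contribution of $Z_1$ is given by (11), with $J_y$ restricted to $w'>w_*$. For $w'=w-vr\ge v$ we have $w/w'\le1+r$. By concavity,

$$\Big(\frac w{w'}\Big)^\theta\le1+\frac{\theta vr}{w'}\le1+\frac{\theta vr}w+\frac{v^2r^2(1+r)}{w^2}.$$

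The restricted integral is therefore at most

$$\bar J_y=vm_y+\frac{\theta v^2}w\int_0^\infty rk_y(r)\,dr+\frac{8yv^3}{w^2},$$

and $vm_y\le\bar J_y\le Cyv$. The cubic on the right of (12) is increasing on all of $\mathbb R$, so we may evaluate it at $\bar J_y$. By (13), the contribution of $Z_1$ to $F(w)$ is at most

$$v\log2+\frac{\theta\gamma_0v^2}w+\frac{Cv^3}{w^2}.$$

Integration over $(w_*,1)$ proves the first bound.

For the second, use $\phi(x)\le x$ and the inequality $1/w'\le1+r$ for $w'=1-vr\ge v$:

$$I_n(\mu)\le e^{-T}+2\int_{w_*}^1e^{-H(w')}(w')^{-\theta}\,dw'\le e^{-T}+2ve^{-a}\int_0^\infty(1+r)e^{-r}\,dr.\qquad∎$$

#### A.5.4 Homogeneous spaces

In part (a), the condition $s\le1-1/n$ gives $v\le1/\log4<1$. By Lemma 1, the targets can be met if and only if some measurable family of profiles satisfies

$$\langle\bar S(\mu_p)\rangle\le\frac{w_0^2}4+v(1-w_0)\log2,\qquad\langle I_n(\mu_p)\rangle\le i.\tag{18}$$

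Put

$$R=\frac{1-w_0}v,\qquad a=\log_+\frac vi,\qquad z=\log_+\frac{w_0}v,\qquad\Theta=\theta\gamma\log\frac1{\max(v,w_0)}.$$

Since $L=T+\log n+O(1)$, we must show that the infimum of the feasible $T$ is $R+a+z+\Theta+O(1)$.

**Necessity.** Average Lemma 3 over $p$. We have $ve^ai\,\mathbf 1_{a>0}\le v^2$, so (18) gives

$$\max(0,T-a-z)\ge R+\Theta-C.$$

It remains to show that $T-a-z\ge-C$. Every profile has $I_n\ge\phi(e^{-T})$, so

$$e^{-T}\le2i\le1.\tag{19}$$

The third bound in (14) then gives $\bar S-w_0^2/4\ge(1-w_0)e^{-T}/8$. Hence $e^{-T}\le8v$, and

$$T+\log8\ge\log\frac1{\min(v,i)}=a+\log\frac1v\ge a+z.$$

**Sufficiency.** Let $C_1$ be a large absolute constant, and define $v'<v$ by $(1-w_0)/v'=R+\Theta+C_1$. Equivalently,

$$(v-v')(1-w_0)=vv'(\Theta+C_1).\tag{20}$$

Apply Lemma 4 with parameters $v'$, $a+\log8$ and $z$, so that $T=R+a+z+\Theta+C_1+\log8$. Here $w_*=\max(v',w_0)$. We have $w_*e^{-z}\le v$ and

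$$\theta\gamma_0v'^2\log\frac1{w_*}\le v'^2\Big(\Theta\log2+\log\frac v{v'}\Big)\le vv'(\Theta\log2+1).$$

Thus

$$\bar S-\frac{w_0^2}4\le v'(1-w_0)\log2+vv'(\Theta\log2+C).$$

By (20), this is at most $v(1-w_0)\log2$ once $C_1\log2\ge C$.

For identification, note that $e^{-R-z}\le2v$. This follows from $e^{-z}\le v/w_0$ if $w_0\ge1/2$, and from $R\ge1/(2v)$ otherwise. Since $e^{-a}\le i/v$, Lemma 4 gives $I_n\le i/2+i/4$. This proves (5).

#### A.5.5 General spaces

Put $s'=s-s_0$, $\zeta=\langle(1-w_p)^2\rangle$, $R=c_n\zeta/s'$ and $\Omega=\log(2/s')$. The similarity target now reads

$$\big\langle\bar S(\mu_p)-w_p^2/4\big\rangle\le\frac{\zeta\log2}R.$$

Probes with $w_p=1$ have profile $\delta_L$. They contribute zero to this average and have $I_n\le e^{-T}$, so we apply the lemmas only to the other probes.

**Necessity.** The bound (19) still holds, and it suffices when $R\le1$. Otherwise, apply Lemma 3 at each probe with $v_p=(1-w_p)/R$ and $a=\log_+(s'/i)$. By (19), $\ell\le T-a+\log2$. The identification term averages to at most $22s'/R\le C\zeta/R^2$. Dropping the nonnegative term in $\gamma_0$ gives

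$$\frac\zeta R\ge\frac{2\zeta}R-\frac\zeta{R^2}(T-a+C).$$

Hence $T\ge R+a-C\ge R+\log(1/i)-C\Omega$.

**Sufficiency.** Put $R'=R+C_1\Omega$, with $C_1\ge2$. Apply Lemma 4 at each probe with $v_p=(1-w_p)/R'$, $a=\log(5/i)$ and $z=\log(1/s')$. The value $T=a+R'+z$ is the same for all probes, and $I_n\le5e^{-a}=i$.

The leading term of Lemma 4 leaves a margin of

$$\zeta\log2\,\Big(\frac1R-\frac1{R'}\Big)\ge\frac{C_1\Omega s'}{4R'}.$$

To bound the other terms, use $\langle v_p^2\rangle\le s'/R'$, $v_p\le1/R'$, $\max(v_p,w_p)\ge1/(2R')$ and $R'\le(4+2C_1)/s'$. Their average is at most

$$\frac{s'}{R'}\big(C+\Omega+\log(4+2C_1)\big).$$

Since $\Omega\ge\log2$, this is below the margin when $C_1$ is a sufficiently large absolute constant. So some $T\le R+\log(1/i)+C\Omega$ is feasible, which proves (6). ∎
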